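# Model selection without calibration for weakly dependent time series forecasting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We forecast a stationary time series by selecting one predictor from many models. The procedure draws candidates from a prior and penalizes each of them by the largest discrepancy between the two halves of the sample met so far in the list. It uses no temperature, no bound on the observations or on their dependence, and no confidence level. We prove oracle inequalities with leading constant one for every sample size $n\ge4$. For bounded series, the remainder is minimax optimal up to a universal constant, simultaneously in the complexity, the confidence level and the growth of the $\theta_\infty$-coefficients, long memory included. For causal Bernoulli shifts, the inequality in expectation requires only two moments and covers volatility models. Linear and non-parametric predictors are treated as examples.

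*Key words and phrases.* Time series prediction, model selection, oracle inequalities, maximal discrepancy, adaptation, weak dependence.

## 1. Introduction

A forecaster has to decide how many past values to use and how rich a function to apply to them. The usual answer is to penalize the empirical risk. For time series, the right penalty depends on the strength of the dependence, which is unknown. Thus mixing coefficients enter the procedure of Modha and Masry [14] and the conditions of Baraud *et al.* [8].

Alquier and Wintenberger [4] avoided this difficulty by over-penalizing. Consider a series bounded by $B$, whose $\theta_\infty$-coefficients are bounded by $\tau$, and a model of dimension $d$. With the recommended calibration, their main result [4, Theorem 3.2] has a remainder of order $\sqrt{d/n}\,\ln^2n$. Its leading constant equals one only when $n$ exceeds a threshold depending on $B+\tau$. The published version [5] has the remainder $\sqrt{d/n}\,\ln^{5/2}n$, plus a term that vanishes once $\ln^3n\ge(B+\tau)^2/2$. Alquier *et al.* [3, Theorem 7] reach $(B+\tau)\sqrt{d/n}\,\ln n$ with an estimator that uses $B+\tau$. Recent works estimate the dependence for Markov chains [13] and for bounded contracting chains [2], or rely on observed regeneration times [7].

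We show here that the dependence need not be known, bounded or estimated, and that ignoring it costs only a universal factor in the remainder. Let $r$ and $r'$ be the empirical risks on the two halves of the sample. Draw $\theta_1,\theta_2,\dots$ independently from a prior, and minimize over $i$ the criterion
$$r(\theta_i)+4\max_{j\le i}\big(r'(\theta_j)-r(\theta_j)\big)_+ .$$
In the setting above, for $L$-Lipschitz predictors and models $\Theta_{p,\ell}$ with weights $w_{p,\ell}$, the risk of the selected $\hat\theta$ satisfies, with probability at least $1-\varepsilon$,
$$R(\hat\theta)\le\inf_{p,\ell}\Big\{\inf_{\Theta_{p,\ell}}R+C(1+L)\sqrt{B(B+\tau)u_{p,\ell}}+2u_{p,\ell}\Big\},\qquad u_{p,\ell}=\frac{d_{p,\ell}\ln n+\ln\frac2{\varepsilon w_{p,\ell}}}n. \tag{1.1}$$
Here and below, $C$ denotes a universal constant whose value may change. The power of $\tau$ and the remaining logarithm are both optimal. The same estimator stays optimal when the coefficients are unbounded, and it also applies to unbounded volatility models, which [4] excludes.

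Penalizing by a maximal discrepancy is an idea of Bartlett, Boucheron and Lugosi [9] for independent data; see Arlot [6] for other resampling penalties. The penalty in [9] contains a deterministic term that pays for a union bound over the models. Under dependence, that term would involve the unknown coefficients. Our main observation, Lemma 5.1, is that along an ordered list it can be dropped altogether. The proof is a first passage argument, in the spirit of Ottaviani's inequality and of symmetrization by a ghost sample. Measuring complexity by a rank in a list of prior draws is a device from information theory [12]. Our deviation bounds adapt the dyadic argument of Peligrad, Utev and Wu [15] to the setting of Rio [16], and use the coupling of Wu [18].

Section 2 introduces the predictors, the estimator and the assumptions. Section 3 states and discusses the oracle inequalities and the lower bound. Section 4 gives applications, and Section 5 contains the proofs.

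## 2. Preliminaries

We observe $X_1,\dots,X_n$, $n\ge4$, from a stationary process $(X_t)_{t\in\mathbb Z}$ with values in a separable Hilbert space $\mathcal X$. Put $N=\lfloor n/2\rfloor\ge n/3$ and $\mathfrak S_t=\sigma(X_s,s\le t)$. We write $\pi[h]=\int h\,d\pi$. The set of real functions on $\mathcal X^k$ that are 1-Lipschitz for the distance $\sum_i\|x_i-y_i\|$ is denoted by $\Lambda_k$.

### 2.1. The predictive models

The parameter set $\Theta$ is a finite or countable disjoint union of models $\Theta_{p,\ell}$, with $1\le p\le N/2$. Each $\theta\in\Theta_{p,\ell}$ defines a predictor $f_\theta:\mathcal X^p\to\mathcal X$, jointly measurable in $(\theta,x)$, such that
$$\|f_\theta(x)-f_\theta(y)\|\le\sum_{j=1}^pa_j(\theta)\|x_j-y_j\|,\qquad a_j(\theta)\ge0,\qquad\sum_{j=1}^pa_j(\theta)\le L. \tag{2.1}$$
Each model carries a probability measure $\pi_{p,\ell}$ and a weight $w_{p,\ell}>0$. The weights sum to one, and the prior is $\pi=\sum w_{p,\ell}\pi_{p,\ell}$.

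### 2.2. The risk

For $\theta\in\Theta_{p,\ell}$, let $\hat X_t^\theta=f_\theta(X_{t-1},\dots,X_{t-p})$ and $R(\theta)=\mathbb E\|X_t-\hat X_t^\theta\|$. Each half of the sample gives an unbiased estimate of $R(\theta)$:
$$r(\theta)=\frac1{N-p}\sum_{t=p+1}^N\|X_t-\hat X_t^\theta\|,\qquad r'(\theta)=\frac1{N-p}\sum_{t=N+p+1}^{2N}\|X_t-\hat X_t^\theta\|.$$
We put $\bar R_{p,\ell}=\inf_{\Theta_{p,\ell}}R$.

### 2.3. The estimator

Let $(\theta_i)_{i\ge1}$ be iid with law $\pi$ and independent of $X$. Define
$$\Delta_i=\max_{j\le i}\big(r'(\theta_j)-r(\theta_j)\big)_+,\qquad \operatorname{crit}(i)=r(\theta_i)+4\Delta_i .$$
The estimator is $\hat\theta=\theta_{\hat\imath}$, where $\hat\imath$ is the smallest $i$ such that $\operatorname{crit}(i)\le\inf_j\operatorname{crit}(j)+1/n$. Probabilities and expectations involving $\hat\theta$ refer to both the observations and the draws. A finite list is discussed in Subsection 3.4.

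### 2.4. Assumptions on the observations

Each assumption below comes with a rate function $\Phi$. The estimator uses none of them.

#### 2.4.1. Bounded weakly dependent processes

Let $\tau_k$ be the coefficient denoted by $\theta_{\infty,k}(1)$ in [4]:
$$\tau_k=\sup\big\|\mathbb E[h(X_{j_1},\dots,X_{j_m})\mid\mathfrak S_0]-\mathbb Eh(X_{j_1},\dots,X_{j_m})\big\|_\infty .$$
The supremum is over $m\le k$, $0<j_1<\dots<j_m$ and $h\in\Lambda_m$.

**(WDP)** For some $B>0$, $\|X_0\|\le B$ almost surely. We then put
$$\Phi(u)=\sqrt u\,\Big(B+\sum_{1\le k\le1/u}\frac{\tau_k}{k^{3/2}}\Big).$$

The sequence $(\tau_k)$ is nondecreasing and $\tau_k\le2Bk$. Splitting the sum at $k=1+\lfloor\tau_n/B\rfloor$ gives
$$\Phi(u)\le7\sqrt{B(B+\tau_n)u}\qquad\text{for }u\ge1/n. \tag{2.2}$$
We do not assume that $(\tau_k)$ is bounded. If $\tau_k=O(k^\alpha)$, then as $u\to0$,
$$\Phi(u)=\begin{cases}O(\sqrt u)&\text{if }\alpha<1/2,\\ O(\sqrt u\,\ln(1/u))&\text{if }\alpha=1/2,\\ O(u^{1-\alpha})&\text{if }1/2<\alpha<1.\end{cases} \tag{2.3}$$
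Examples, including $\varphi$-mixing processes and some non-mixing ones, are given in [4, 5].

#### 2.4.2. Causal Bernoulli shifts

Let $X_t=H(\xi_t,\xi_{t-1},\dots)$, where the $\xi_t$ are iid and $\mathbb E\|X_0\|^2<\infty$. Let $(\xi_t')$ be an independent copy of $(\xi_t)$, and let $X_t^{(i)}$ be obtained from $X_t$ by replacing $\xi_i$ with $\xi'_i$. For a summable nonnegative sequence $(b_j)_{j\ge0}$, put
$$\sigma_n=\sum_{j\ge0}\Big(1+\frac{j\wedge n}{\sqrt n}\Big)b_j\le\sum_{j\ge0}(1+\sqrt j)\,b_j .$$

**(BS2)** For all $j\ge0$, $\mathbb E\|X_j-X_j^{(0)}\|^2\le b_j^2$. We then put $\Phi(u)=\sigma_n\sqrt u$.

**(BSE)** For all $j\ge0$, $\|X_j-X_j^{(0)}\|\le b_j\,\zeta(\xi_0,\xi_0')$ almost surely, where $\zeta\ge0$ and $\mathbb Ee^{\zeta(\xi_0,\xi'_0)}\le2$. We then put $\Phi(u)=\sigma_n(\sqrt u+u)$.

The Lipschitz shifts of [5] satisfy (BSE) with $\sum jb_j<\infty$. Chains with infinite memory are covered as follows; see [10, Theorem 3.1] for their existence.

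**Proposition 2.1.** *Let $X$ be a causal, stationary, square integrable solution of $X_t=F(X_{t-1},X_{t-2},\dots;\xi_t)$. Let $a_k\ge0$ satisfy $a=\sum_{k\ge1}a_k<1$.*

*(i) If $(\mathbb E\|F(x;\xi_0)-F(x';\xi_0)\|^2)^{1/2}\le\sum a_k\|x_k-x'_k\|$ for all $x,x'$, then (BS2) holds with $b_0=2(\mathbb E\|X_0\|^2)^{1/2}$.*

*(ii) If $\|F(x;y)-F(x';y')\|\le\sum a_k\|x_k-x_k'\|+\kappa\|y-y'\|$ for all arguments, and $\mathbb Ee^{\|\xi_0-\xi_0'\|/s}\le2$ for some $s>0$, then (BSE) holds with $b_0=\kappa s$.*

*In both cases, $\sigma_n\le b_0(1-a)^{-2}\big(1+n^{-1/2}\sum_k(k\wedge n)a_k\big)$.*

Case (ii) contains Assumption (CIM) of [4]. Case (i) contains the ARCH model $X_t=\xi_t(\alpha_0+\alpha_1X_{t-1}^2)^{1/2}$ whenever $\alpha_1\mathbb E\xi_0^2<1$.

## 3. Main results

We measure the complexity of a level of risk by the prior mass of the predictors that achieve it:
$$\mathcal A=\big\{(R_0,c)\in\mathbb R\times[1,\infty):\ \pi(R\le R_0)\ge e^{-c}\big\}.$$
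We also state the results under the dimension condition of [4], namely that for some numbers $d_{p,\ell}\ge1$,
$$-\ln\pi_{p,\ell}\big[e^{-\gamma(R-\bar R_{p,\ell})}\big]\le d_{p,\ell}\ln\gamma\qquad\text{for all }\gamma>e. \tag{3.1}$$

### 3.1. Oracle inequality with large probability

**Theorem 3.1.** *Assume (WDP) or (BSE). For all $n\ge4$ and $\varepsilon\in(0,1)$, with probability at least $1-\varepsilon$,*
$$R(\hat\theta)\le\inf_{(R_0,c)\in\mathcal A}\Big\{R_0+C(1+L)\,\Phi\Big(\frac{c+\ln(1/\varepsilon)}n\Big)\Big\}+\frac1n. \tag{3.2}$$
*Under (3.1), with $u_{p,\ell}$ as in (1.1), this implies*
$$R(\hat\theta)\le\inf_{p,\ell}\big\{\bar R_{p,\ell}+C(1+L)\,\Phi(u_{p,\ell})+2u_{p,\ell}\big\}. \tag{3.3}$$

Inequality (1.1) follows from (3.3) and (2.2). The proof is in Subsection 5.2.

### 3.2. Oracle inequality in expectation

**Theorem 3.2.** *Assume (WDP) or (BS2). For all $n\ge4$,*
$$\mathbb ER(\hat\theta)\le\inf_{(R_0,c)\in\mathcal A}\big\{R_0+C(1+L)\,\Phi(c/n)\big\}+\frac1n .$$
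*Under (3.1), $\mathbb ER(\hat\theta)$ is bounded by the right-hand side of (3.3) with $\varepsilon=1$.*

The proof is in Subsection 5.3.

### 3.3. Optimality

Let $\psi$ be a nondecreasing concave sequence with $\psi(0)=0$ and $\psi(1)\le1$. Let $\mathcal P(\psi)$ be the class of stationary processes bounded by $1$ with $\tau_k\le\psi(k)$ for all $k$. Put
$$\Phi_\psi(u)=\sqrt u\,\Big(1+\sum_{1\le k\le1/u}\psi(k)k^{-3/2}\Big).$$

**Theorem 3.3.** *Let $M\ge2$, $0<\varepsilon\le1/8$ and $u=\ln(M/\varepsilon)/n\le1$. There are a Euclidean space $\mathcal X$ and a set $\Theta$ of $M$ predictors, with $p=L=1$, such that the following holds. For every $\Theta$-valued, possibly randomized estimator $\tilde\theta$, some process in $\mathcal P(\psi)$ satisfies*
$$\mathbb P\Big(R(\tilde\theta)\ge\min_\Theta R+\frac{\Phi_\psi(u)}{500}\Big)>\varepsilon .$$
*Moreover, let $\psi=0$, $\varepsilon=1/8$ and $M=\lfloor n^{d/2}\rfloor$, where $1\le d\le n/(2\ln n)$. Then this process can be chosen iid and such that (3.1) holds with dimension $d$ for the uniform prior.*

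For the uniform prior, (3.2) with $c=1+\ln M$ bounds the excess risk of $\hat\theta$ by $C\Phi_\psi(u)$ on all of $\mathcal P(\psi)$. Hence $\hat\theta$ attains the minimax rate for all $\psi$ and $\varepsilon$ at once, although its competitors may know both. The second assertion shows that the order $\sqrt{d\ln n/n}$ cannot be improved under (3.1). The proof is in Subsection 5.4.

### 3.4. Comments on the main results

**3.4.1. Comparison with other results.** Compared with [4, 5], the threshold on $n$ disappears, and the factors $\ln^2n$ and $\ln^{5/2}n$ become $\sqrt{\ln n}$. Compared with [3, Theorem 7], the factor $B+\tau$ becomes $\sqrt{B(B+\tau)}$ and is no longer an input. Taking $\psi(k)=k\wedge\tau$ with $1\le\tau\le1/u$ shows that this square root is optimal.

For $\tau_k$ of order $k^\alpha$, the bound of [4] does not tend to zero when $\alpha\ge1/2$, whereas (2.3) gives the optimal rate for every $\alpha<1$. In the unbounded case, the condition $\sum jb_j<\infty$ of [5] is relaxed to $\sum\sqrt j\,b_j<\infty$. In expectation, exponential moments are relaxed to second moments.

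Two other routes need more input. The delayed online bounds of [1] are optimized by choosing a delay from the dependence coefficients. A hold-out choice among Gibbs estimators needs a grid known to contain a good temperature, and its usual analysis adds the logarithm of the grid size to $c$.

**3.4.2. Length of the list.** Suppose that the criterion is minimized over the first $T$ draws only. The same proof gives the bound in (3.2), for any given $(R_0,c)\in\mathcal A$, with probability at least $1-\varepsilon-\exp(-Te^{-c})$. So $T$ is a computing budget, and increasing it never weakens the guarantee. It must be exponential in the complexity, and we make no claim of computational efficiency.

**3.4.3. Scope.** Splitting the sample limits the memory to about $n/4$, against $n/2$ in [4]. Any $p\le(1-\delta)N$ can be allowed by replacing $C$ with $C/\delta$. As in [4, 5], but unlike in [3], the constant $L$ is common to all models. The numerical constants are not optimized. Optimality is claimed only under (WDP), and among estimators with values in $\Theta$.

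## 4. Applications

### 4.1. Linear predictors

Let $\mathcal X=\mathbb R$. For $1\le p\le N/2$, let $\Theta_p$ be the $\ell^1$-ball of radius $L$ in $\mathbb R^{p+1}$, each point being the vector of coefficients of an affine function of the last $p$ values. Take $\pi_p$ uniform and $w_p\ge2^{-p}$.

**Corollary 4.1.** *Under (BS2), with $m=1\vee\mathbb E|X_0|$,*
$$\mathbb ER(\hat\theta)\le\min_p\Big\{\min_{\Theta_p}R+C(1+L)\sigma_n\sqrt{\frac{p\ln(n/p)}n}+\frac{2Lmp+1}n\Big\}.$$

Unlike in [4, Corollary 4.1], the best parameter may lie on the boundary of the ball, and two moments suffice.

### 4.2. Non-parametric predictors

The next assumptions are of the kind obtained in [4, Subsection 4.3] for Fourier expansions of an additive autoregression of smoothness $s$.

**Corollary 4.2.** *Assume (3.1). Suppose that, for some $p_0$, $R^*$ and $A,s>0$ not depending on $n$, and for all $1\le\ell\le n$,*
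$$\bar R_{p_0,\ell}\le R^*+A\ell^{-s},\qquad d_{p_0,\ell}\le A\ell,\qquad w_{p_0,\ell}\ge n^{-A}.$$
*Put $\nu=1/2$ under (BS2) with $\sum\sqrt j\,b_j<\infty$. Put $\nu=\min(1/2,1-\alpha)$ under (WDP) with $\tau_k=O(k^\alpha)$, $\alpha\in[0,1)\setminus\{1/2\}$. Then, for fixed $L$,*
$$\mathbb ER(\hat\theta)\le R^*+O\big((\ln n/n)^{s\nu/(s+\nu)}\big).$$

The estimator adapts jointly to the memory $p_0$, the smoothness $s$ and the dependence exponent $\alpha$.

## 5. Proofs

All three rate functions satisfy
$$\Phi(su)\le s\,\Phi(u)\qquad\text{for }s\ge1. \tag{5.1}$$
Let $P_k$ be the law of $(X_1,\dots,X_k)$. A random function $h(\omega,\cdot)\in\Lambda_k$ is called *predictable* if it is measurable with respect to the product of $\mathfrak S_0$ and the Borel $\sigma$-algebra. For predictable $h$ on $\mathcal X^N$, put
$$W(h)=\frac{h(X_1,\dots,X_N)-P_N[h]}N,\qquad\text{where }P_N[h]=\int h(\omega,x)P_N(dx).$$
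Subtracting $h(\omega,0)$, we may always assume that $h(\omega,0)=0$, which ensures integrability. By stationarity, statements about predictable functions remain true after a shift in time.

### 5.1. Useful lemmas

The first lemma says that the observed discrepancy controls the errors of all candidates, up to the error of a single one on the second half of the sample.

**Lemma 5.1.** *Let $(e_i)_{i\ge1}$ and $(e_i')_{i\ge1}$ be real random variables, the $e_i$ being measurable with respect to a $\sigma$-algebra $\mathfrak S$. Put*
$$Z=\sup_{i\ge1}\Big(e_i-4\max_{j\le i}(e_j-e_j')_+\Big)_+,\qquad G(s)=\sup_\iota\mathbb P(e'_\iota>s),$$
*where $\iota$ ranges over the $\mathfrak S$-measurable indices. Then*
$$\mathbb P(Z>z)\le\sum_{k\ge0}G(2^{k-1}z)\quad\text{for all }z>0,\qquad\text{and}\qquad\mathbb EZ\le4\int_0^\infty G(s)\,ds .$$

**Lemma 5.2.** *Under (WDP) or (BSE), for every predictable $h$ and every $x\ge1$,*
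$$\mathbb P\big(|W(h)|>24\,\Phi(x/n)\big)\le3e^{-x}.$$

**Lemma 5.3.** *Under (BS2), every predictable $h$ satisfies $\|W(h)\|_2\le3\sigma_n/\sqrt n$. For nonrandom $h_1,\dots,h_m\in\Lambda_N$,*
$$\mathbb E\max_{j\le m}|W(h_j)|\le3\sigma_n\sqrt{(1+2\ln m)/n}.$$

These lemmas are proved in Subsection 5.5.

### 5.2. Proof of Theorem 3.1

Condition on the draws, and put
$$e_i=R(\theta_i)-r(\theta_i),\qquad e_i'=R(\theta_i)-r'(\theta_i),\qquad U_i=\max_{j\le i}\big(|e_j|\vee|e'_j|\big).$$
Then $\Delta_i=\max_{j\le i}(e_j-e'_j)_+\le2U_i$. Define $Z$ and $G$ as in Lemma 5.1, with $\mathfrak S=\mathfrak S_N$. For every $i$,
$$R(\hat\theta)=r(\hat\theta)+e_{\hat\imath}\le\operatorname{crit}(\hat\imath)+Z\le\operatorname{crit}(i)+Z+\frac1n\le R(\theta_i)+9U_i+Z+\frac1n. \tag{5.2}$$

Let $K=2(1+L)$. By (2.1) and $N-p\ge N/2$, we can write $r(\theta_j)=(K/N)h_j(X_1,\dots,X_N)$ with $h_j\in\Lambda_N$. Thus $e_j=-KW(h_j)$, and the same identity holds for $e_j'$ after a shift by $N$. If $\iota$ is $\mathfrak S_N$-measurable, then $h_\iota$ is predictable at time $N$. So Lemma 5.2 applies to $e_j/K$, $e'_j/K$ and $e'_\iota/K$.

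Fix $(R_0,c)\in\mathcal A$, and set $x=c+\ln(12/\varepsilon)$ and $\eta=24K\Phi(x/n)$. By (5.1) and Lemma 5.2, $G(2^k\eta)\le3\exp(-2^kx)$ for all $k\ge0$. Lemma 5.1 gives
$$\mathbb P(Z>2\eta)\le3\sum_{k\ge0}e^{-2^kx}\le6e^{-x}.$$
Let $I$ be the first index with $R(\theta_I)\le R_0$. It depends only on the draws, so a union bound gives $\mathbb P(U_I>\eta)\le6Ie^{-x}$ conditionally on them.

Now integrate over the draws. The index $I$ is geometric with $\mathbb EI\le e^c$, so the two exceptional events have total probability at most $12e^{c-x}=\varepsilon$. Outside them, (5.2) with $i=I$ yields
$$R(\hat\theta)\le R_0+11\eta+1/n.$$
With $x_0=c+\ln(1/\varepsilon)\ge1$ we have $x_0\le x\le4x_0$, hence $\eta\le96K\Phi(x_0/n)$ by (5.1). This proves the bound for the fixed pair. These bounds are deterministic, so (3.2) follows by letting them decrease to their infimum.

For (3.3), take $c=d_{p,\ell}\ln n+\ln(2/w_{p,\ell})$. Condition (3.1) with $\gamma=n$ gives
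$$\pi_{p,\ell}\big(R\le\bar R_{p,\ell}+c/n\big)\ge n^{-d_{p,\ell}}-e^{-c}\ge n^{-d_{p,\ell}}/2 .$$
Multiplying by $w_{p,\ell}$ shows that $(\bar R_{p,\ell}+c/n,\,c)\in\mathcal A$. Finally, $(c+1)/n\le2u_{p,\ell}$. ∎

### 5.3. Proof of Theorem 3.2

Fix $(R_0,c)\in\mathcal A$. Under (WDP), apply (3.2) with $\varepsilon=e^{-y}$, use $\Phi((c+y)/n)\le(1+y)\Phi(c/n)$, and integrate over $y>0$.

Under (BS2), keep the notation of Subsection 5.2 and put $v=3K\sigma_n/\sqrt n$. Lemma 5.3 gives $G(s)\le1\wedge(v/s)^2$, so $\mathbb EZ\le8v$ by Lemma 5.1. Lemma 5.3, applied conditionally on the draws, and Jensen's inequality give
$$\mathbb EU_I\le2v\,\mathbb E\sqrt{1+2\ln I}\le2v\sqrt{1+2c}.$$
Take expectations in (5.2) with $i=I$. The last assertion follows from the pairs used for (3.3). ∎

### 5.4. Proof of Theorem 3.3

*The processes.* Put $m=\lfloor1/u\rfloor\le n$ and $\mu=\sqrt u/4$. Let $g_t=\psi(t)-\psi(t-1)$ for $1\le t\le m$, and $g_t=0$ for $t>m$. This sequence is nonincreasing and bounded by $1$. So there are iid variables $(J_t)_{t\in\mathbb Z}$ in $\{1,\dots,m+1\}$ with $\mathbb P(J_0>t)=g_t/2$ for $t\ge1$.

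Independently of them, let $(\xi_t)$ be iid Gaussian vectors in $\mathbb R^M$ with identity covariance. Under $\mathbb P_i$, $1\le i\le M$, their mean is $\mu$ times the $i$-th basis vector. Under $\mathbb P_0$ it is zero. Taking signs coordinatewise, let
$$Y_t=\operatorname{sign}(\xi_t+\dots+\xi_{t-J_t+1})\in\{-1,1\}^M .$$
Let $\mathcal X$ have an orthonormal basis consisting of a vector $\mathbf e_*$ and vectors $\mathbf e_y$, $y\in\{-1,1\}^M$. Set $X_t=\mathbf e_{Y_t}$.

Replacing $(\xi_t)_{t\le0}$ by an independent copy produces a sequence $(X_t^*)_{t\ge1}$ that has the law of $(X_t)_{t\ge1}$ and is independent of $\mathfrak S_0$. We have $\|X_t-X_t^*\|\le\sqrt2\,\mathbf 1_{J_t>t}$, and $J_t$ is independent of $\mathfrak S_0$ for $t\ge1$. Hence $\tau_k\le\sqrt2\sum_{t\le k}g_t/2\le\psi(k)$, and each process belongs to $\mathcal P(\psi)$.

*The predictors.* For $j\in\Theta=\{1,\dots,M\}$, let
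$$f_j(x)=\big(1\wedge\operatorname{dist}(x,\{\mathbf e_y:y_j=1\})\big)\,\mathbf e_* .$$
This map is 1-Lipschitz. Its loss at time $t$ is $1$ if the $j$-th coordinate of $Y_{t-1}$ is $1$, and $\sqrt2$ otherwise. Let $F_0$ be the standard normal distribution function. Under $\mathbb P_i$, for all $j\ne i$,
$$R(j)-R(i)=\delta:=(\sqrt2-1)\,\mathbb E\big[F_0(\mu\sqrt{J_0})-1/2\big].$$
We have $\mu\sqrt{J_0}\le1$, and $F_0(z)-1/2\ge z/3$ on $[0,1]$. Moreover, since $\sum_{k\ge t}k^{-3/2}\le3/\sqrt t$,
$$\mathbb E\sqrt{J_0}=1+\sum_{t=1}^m(\sqrt{t+1}-\sqrt t)\frac{g_t}2\ge1+\frac15\sum_{t=1}^m\frac{g_t}{\sqrt t}\ge1+\frac1{15}\sum_{k=1}^m\frac{\psi(k)}{k^{3/2}} .$$
Therefore $\delta\ge(\sqrt2-1)\Phi_\psi(u)/180\ge\Phi_\psi(u)/500$.

*The testing bound.* It remains to find $i$ with $\mathbb P_i(\tilde\theta\ne i)>\varepsilon$. The sample is a function of $J_1,\dots,J_n$ and of the at most $2n$ vectors $\xi_{1-m},\dots,\xi_n$. So the Kullback divergences between its laws satisfy $\mathcal K(\mathbb P_1,\mathbb P_2)\le2n\mu^2$ and $\mathcal K(\mathbb P_i,\mathbb P_0)\le n\mu^2$, where $n\mu^2=\ln(M/\varepsilon)/16$. We use two standard inequalities [17, Chapter 2].

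If $M\le1/\varepsilon$, the Bretagnolle–Huber inequality gives
$$\max_{i=1,2}\mathbb P_i(\tilde\theta\ne i)\ge\tfrac14e^{-\mathcal K(\mathbb P_1,\mathbb P_2)}\ge\tfrac14\varepsilon^{1/4}>\varepsilon .$$
If $M>1/\varepsilon\ge8$, Fano's inequality gives
$$\max_i\mathbb P_i(\tilde\theta\ne i)\ge1-\frac{\max_i\mathcal K(\mathbb P_i,\mathbb P_0)+\ln2}{\ln M}\ge1-\frac18-\frac13>\varepsilon .$$

*The dimension.* If $\psi=0$, then $J_t=1$ and the process is iid. Put $y=d\ln\sqrt n\ge\ln2$. Then $\ln M\le y\le\ln(8M)\le4y\le n$. Also $\delta\le(\sqrt2-1)\mu F_0'(0)\le\sqrt u/20$, so $\sqrt n\,\delta\le\sqrt y/10\le y$.

The left-hand side of (3.1) is at most $\min(\ln M,\gamma\delta)$. For $\gamma\ge\sqrt n$, we have $\ln M\le d\ln\gamma$. For $e<\gamma<\sqrt n$, we have $\gamma\delta\le\gamma y/\sqrt n\le d\ln\gamma$, because $\gamma/\ln\gamma$ is increasing. ∎

### 5.5. Proofs of Lemmas 5.1, 5.2 and 5.3

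*Proof of Lemma 5.1.* For $k\ge0$, let $\iota_k$ be the first $i$ with $e_i>2^kz$, and let $\iota_k=1$ if there is none. This index is $\mathfrak S$-measurable.

Suppose that $Z>z$. Then some $i$ satisfies $e_i>z+4\max_{j\le i}(e_j-e'_j)_+$. Choose $k\ge0$ with $2^kz<e_i\le2^{k+1}z$. Then $\iota_k\le i$, and
$$e_{\iota_k}>2^kz,\qquad e_{\iota_k}-e'_{\iota_k}<e_i/4\le2^{k-1}z .$$
It follows that $e'_{\iota_k}>2^{k-1}z$. We have shown that
$$\{Z>z\}\subset\bigcup_{k\ge0}\{e'_{\iota_k}>2^{k-1}z\},$$
which gives the first claim. Integrating over $z$ gives the second, since $\sum_{k\ge0}2^{1-k}=4$. ∎

*Proof of Lemma 5.2 under (WDP).* For predictable $h$ on $\mathcal X^k$,
$$\big|\mathbb E[h(X_1,\dots,X_k)\mid\mathfrak S_0]-P_k[h]\big|\le\tau_k\quad\text{almost surely.} \tag{5.3}$$
Indeed, take a regular conditional law, and apply the definition of $\tau_k$ to a countable subset of $\{g\in\Lambda_k:g(0)=0\}$ that is sequentially dense for pointwise convergence. By dominated convergence, the bound then holds for all of $\Lambda_k$ outside a single null set.

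Call $V$ *$s$-subgaussian given $\mathfrak S$* if $\mathbb E[e^{\lambda(V-\mathbb E[V|\mathfrak S])}\mid\mathfrak S]\le e^{\lambda^2s^2/2}$ for all real $\lambda$. By Hölder's inequality, these constants add when the variables are added.

*Step 1: dyadic blocks.* Let $s_1=B$ and $s_{2k}=\sqrt2s_k+\tau_k$. For $k=2^J$, this gives
$$s_k/\sqrt k\le B+\sum_{0\le j<J}2^{-j/2}\tau_{2^j}.$$
We claim that $h(X_1,\dots,X_k)$ is $s_k$-subgaussian given $\mathfrak S_0$ for every predictable $h$ on $\mathcal X^k$. For $k=1$, this is Hoeffding's lemma.

Assume the claim for $k$. Let $V=h(Y,Y')$, where $Y$ and $Y'$ are the first two blocks of length $k$. The function $h(Y,\cdot)$ is predictable at time $k$, so $V$ is $s_k$-subgaussian given $\mathfrak S_k$. By (5.3), $\mathbb E[V\mid\mathfrak S_k]$ differs by at most $\tau_k$ from $g(Y)$, where $g(y)=\int h(y,y')P_k(dy')$ is predictable. By the induction hypothesis and Hoeffding's lemma, $\mathbb E[V\mid\mathfrak S_k]$ is therefore $(s_k+\tau_k)$-subgaussian given $\mathfrak S_0$. Conditioning successively, $V$ is subgaussian given $\mathfrak S_0$ with constant
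$$\big(s_k^2+(s_k+\tau_k)^2\big)^{1/2}\le s_{2k}.$$

*Step 2: the whole sample.* Put $u=x/n$. If $u>1/2$, then $|W(h)|\le2B\le24\Phi(u)$. Otherwise let $k=2^J$ be the largest power of two with $2k\le1/u$. Then $k\le N$ and $k>1/(4u)$.

Put $q=\lceil N/k\rceil\le2N/k$. Adding dummy arguments, regard $h$ as a function of $q$ consecutive blocks $Y_1,\dots,Y_q$ of length $k$, and let
$$g_i=\int h(Y_1,\dots,Y_i,y_{i+1},\dots,y_q)\,P_k(dy_{i+1})\cdots P_k(dy_q),\qquad0\le i\le q.$$
Given $\mathfrak S_{(i-1)k}$, the variable $g_i$ is $s_k$-subgaussian by Step 1, and its mean is within $\tau_k$ of $g_{i-1}$ by (5.3). Thus
$$S=\sum_{i=1}^q\big(g_i-\mathbb E[g_i\mid\mathfrak S_{(i-1)k}]\big)$$
is centered and $s_k\sqrt q$-subgaussian, and $|g_q-g_0-S|\le q\tau_k$.

For nonrandom $h$, taking expectations gives $|P_N[h]-P_k^{\otimes q}[h]|\le q\tau_k$. This holds for every element of $\Lambda_N$, hence also for $h(\omega,\cdot)$. Consequently $N|W(h)|\le|S|+2q\tau_k$. With probability at least $1-2e^{-x}$ we have $|S|\le s_k\sqrt{2qx}$, and then
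$$|W(h)|\le\frac{2s_k}{\sqrt k}\sqrt{\frac xN}+\frac{4\tau_k}k\le8\sqrt u\,\Big(B+\sum_{j=0}^J2^{-j/2}\tau_{2^j}\Big).$$
By monotonicity, $2^{-j/2}\tau_{2^j}\le2^{3/2}\sum_{2^j\le i<2^{j+1}}\tau_i\,i^{-3/2}$. Since $2^{J+1}\le1/u$, the last display is at most $24\Phi(u)$. ∎

*Preparation for Bernoulli shifts.* Under (BSE), the variables $\zeta_i=\zeta(\xi_i,\xi_i')$ satisfy $\mathbb E\zeta_i^m\le m!$ for $m\ge1$, and $\mathbb E\zeta_i^2\le\mathbb Ee^{\zeta_i}-1\le1$. So (BSE) implies (BS2), which we now assume. Put $b=\sum_jb_j$, $b_j=0$ for $j<0$, and $v_i=\sum_{t=1}^Nb_{t-i}$. Then
$$v_i\le b,\qquad\sum_{i\le N}v_i^2\le Nb^2,\qquad\beta:=\sum_{i\le0}v_i=\sum_j(j\wedge N)b_j,\qquad b+\frac\beta{\sqrt n}\le\sigma_n .$$

Let $X_t^*$ be obtained from $X_t$ by replacing all $\xi_i$, $i\le0$, with $\xi_i'$, and let $\Gamma=\sum_{t=1}^N\|X_t-X_t^*\|$. Make these replacements one at a time. The resulting variables converge to $X_t^*$ in $\mathbb L^2$, since $H$ is an $\mathbb L^2$-limit of functions of finitely many coordinates. The triangle inequality gives
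$$\|\Gamma\|_2\le\beta,\qquad\text{and under (BSE),}\quad\Gamma\le\sum_{i\le0}v_i\zeta_i\ \text{ almost surely.} \tag{5.4}$$
For predictable $h$,
$$N|W(h)|\le\Gamma+\big|h(X_1^*,\dots,X_N^*)-P_N[h]\big|. \tag{5.5}$$
The vector $(X_1^*,\dots,X_N^*)$ has law $P_N$ and is independent of $\mathfrak S_0$. So the last term can be bounded, conditionally on $\mathfrak S_0$, as if $h$ were nonrandom.

For nonrandom $h$, let $V=h(X_1,\dots,X_N)$ and $\mathcal F_i=\sigma(\xi_t,t\le i)$. Then $V-\mathbb EV=\sum_{i\le N}D_i$ in $\mathbb L^2$, with martingale differences
$$D_i=\mathbb E[V\mid\mathcal F_i]-\mathbb E[V\mid\mathcal F_{i-1}]=\mathbb E\big[V-h(X_1^{(i)},\dots,X_N^{(i)})\mid\mathcal F_i\big].$$
They admit an envelope that does not depend on $h$:
$$|D_i|\le A_i:=\mathbb E\Big[\sum_{t=1}^N\|X_t-X_t^{(i)}\|\ \Big|\ \mathcal F_i\Big],\qquad\|A_i\|_2\le v_i. \tag{5.6}$$

*Proof of Lemma 5.2 under (BSE).* We may assume $b>0$. Here $A_i\le v_i\mathbb E[\zeta_i\mid\xi_i]$, so $\mathbb E[|D_i|^m\mid\mathcal F_{i-1}]\le m!\,v_i^m$. For $0\le\lambda\le1/(2b)$, expanding the exponential gives
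$$\mathbb E[e^{\pm\lambda D_i}\mid\mathcal F_{i-1}]\le e^{2\lambda^2v_i^2},\qquad\mathbb Ee^{\lambda v_i\zeta_i}\le e^{\lambda v_i+2\lambda^2v_i^2}.$$
By (5.4) and Fatou's lemma, each of the three variables $V-\mathbb EV$, $\mathbb EV-V$ and $\Gamma-\beta$ has Laplace transform at most $e^{2\lambda^2Nb^2}$ on this range. Take $\lambda=b^{-1}\min(1/2,\sqrt{x/(2N)})$. By Markov's inequality, each variable exceeds $b(\sqrt{8Nx}+4x)$ with probability at most $e^{-x}$.

By (5.5), with $u=x/n\ge1/n$, every predictable $h$ thus satisfies, with probability at least $1-3e^{-x}$,
$$|W(h)|\le\frac{\beta+2b(\sqrt{8Nx}+4x)}N\le\frac{3\beta}n+10b\sqrt u+24bu\le24\sigma_n(\sqrt u+u).\qquad∎$$

*Proof of Lemma 5.3.* Orthogonality of the $D_i$ and (5.4)–(5.6) give $\|W(h)\|_2\le(\beta+b\sqrt N)/N\le3\sigma_n/\sqrt n$.

For the second claim, let $q=2+2\ln m$, and let $Q$ be the squared $\ell^q$-norm on $\mathbb R^m$. We use the smoothness inequality behind Nemirovski's bound [11]:
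$$Q(x+y)\le Q(x)+\langle\nabla Q(x),y\rangle+(q-1)Q(y).$$
Apply it along the $\mathbb R^m$-valued martingale associated with $h_1,\dots,h_m$, first to finite sums and then in the limit. The linear terms have mean zero. By (5.6), the value of $Q$ at the $i$-th increment is at most $m^{2/q}A_i^2\le eA_i^2$. Hence
$$N^2\,\mathbb E\max_{j\le m}W(h_j)^2\le e(1+2\ln m)Nb^2 .$$
The claim follows from $N\ge n/3$ and $3e<9$. ∎

### 5.6. Proofs of the results in Subsection 2.4 and Section 4

*Proof of Proposition 2.1.* Define $b_j=\sum_{k=1}^ja_kb_{j-k}$ for $j\ge1$. We have $X_j=X_j^{(0)}$ for $j<0$, and the required bound at $j=0$ is immediate. It extends to $j\ge1$ by induction. In case (ii) the induction is pathwise, with $\zeta=\|\xi_0-\xi_0'\|/s$. In case (i) it uses Minkowski's inequality and the independence of $\xi_j$ from both pasts.

Summing the recursion gives $b=\sum b_j=b_0/(1-a)$. Since $j\mapsto j\wedge n$ is subadditive,
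$$\sum_j(j\wedge n)b_j\le b\sum_k(k\wedge n)a_k+a\sum_j(j\wedge n)b_j .$$
All these sums are finite, and rearranging gives the bound on $\sigma_n$. ∎

*Proof of Corollary 4.1.* The risk is $m$-Lipschitz for the $\ell^1$-norm. Let $\bar\theta$ minimize it on $\Theta_p$. The set $\bar\theta+(p/n)(\Theta_p-\bar\theta)$ is contained in $\Theta_p$, and $R\le R(\bar\theta)+2Lmp/n$ on it. Its prior mass is at least $2^{-p}(p/n)^{p+1}\ge(p/n)^{3p}$. Apply Theorem 3.2 with $c=3p\ln(n/p)$. ∎

*Proof of Corollary 4.2.* In both cases $\Phi(u)=O(u^\nu)$ as $u\to0$, by the bound on $\sigma_n$ or by (2.3). Apply Theorem 3.2 to the model $(p_0,\ell)$ with $\ell=\lceil(n/\ln n)^{\nu/(s+\nu)}\rceil$. Then $u_{p_0,\ell}=O(\ell\ln n/n)$ tends to zero, and both $\ell^{-s}$ and $(\ell\ln n/n)^\nu$ have the stated order. ∎
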